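# CONVEX NON-CONVEX IMAGE SEGMENTATION: A SHORT PROOF OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Chan, Lanza, Morigi and Sgallari for the Alternating Direction Method of Multipliers (ADMM) applied to their segmentation model. The model has a quadratic fidelity term with weight $\lambda$ and a piecewise quadratic penalty, with concavity parameter $a$, acting on the discrete gradient $Du$. We show that if $\lambda>a\|D\|^2$ and the ADMM penalty parameter satisfies $\beta>2a$, then one iteration is a contraction in a weighted Euclidean norm. These conditions are weaker than the original ones, and they yield linear convergence from any initial guess.

**Key words.** Image segmentation, CNC models, ADMM, Contraction mapping, Linear convergence.

## 1. Introduction

Variational segmentation methods approximate an image by one that is smooth inside regions and sharp across their boundaries. Non-convex regularizers preserve such boundaries well, while convex energies are easier to minimize. The Convex Non-Convex (CNC) strategy, which goes back to Blake and Zisserman [4], obtains both advantages by letting the fidelity term absorb the negative curvature of the regularizer.

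Chan, Lanza, Morigi and Sgallari [5] segment an image $b\in\mathbb R^n$ by thresholding the solution of

$$
\min_{u\in\mathbb R^n}\ \mathcal J(u):=\frac\lambda2\|u-b\|^2+R(Du),\qquad R(t):=\sum_{i=1}^n\phi(\|t_i\|). \tag{1.1}
$$

Here $\|\cdot\|$ is the Euclidean norm, $t_i\in\mathbb R^2$ is the block of $t\in\mathbb R^{2n}$ at pixel $i$, and $D\in\mathbb R^{2n\times n}$ is the forward difference gradient, whose operator norm satisfies $\|D\|^2\le8$. The penalty $\phi$, recalled in Section 2, has smallest second derivative $-a<0$.

Their main theorem [5, Theorems 5.8 and 5.9] states that ADMM with penalty parameter $\beta$ converges from any initial guess to the unique solution of (1.1), provided that

$$
\lambda>9a,\qquad \beta>\max\Big\{2a,\ \frac{a\lambda}{\lambda-8a}\Big\}. \tag{1.2}
$$

We prove this theorem by reducing it to the scalar case. In an eigenbasis of $DD^T$, one ADMM step transforms an error $x$ into the vector with coordinates $A_jx_j+B_jy_j$, where $\|y\|\le\|x\|$ and $|A_j|+|B_j|<1$. Convexity of the square function then gives a contraction in a weighted norm.

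The contributions are the following.

- The convergence theorem is proved without generalized gradients, saddle points, Fejér sequences, or even the convexity of $\mathcal J$. No external convergence result is used.
- Condition (1.2) is relaxed to $\lambda>8a$, $\beta>2a$. Under these conditions all the iterates, including the multipliers, converge linearly.
- Two examples on periodic grids show that uniqueness of the solution can fail for $\lambda=8a$, and that convergence of the auxiliary variable can fail for $\beta=2a$.

### 1.1. Related work

The proof in [5] adapts the analysis of Wu and Tai [17] for convex regularizers. It establishes convexity of $\mathcal J$, joint convexity of the augmented Lagrangian and existence of saddle points. It then builds a monotone error sequence with the help of three auxiliary parameters. In the preprint version, whose numbering we follow, equation (7.57) sets $\beta=\beta_3+2a\lambda/(\lambda-8a)$ with $\beta_3>0$. As written, that argument therefore reaches only

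$$
\beta>\frac{2a\lambda}{\lambda-8a}, \tag{1.3}
$$

which is a proper part of the range (1.2).

Sums of a strongly convex and a weakly convex term have been studied for Douglas–Rachford splitting in [3, 7, 10], and for ADMM by Zhang and Shen [19], who also obtain a linear rate under a smoothness assumption. Inserting the moduli $\lambda/8$ and $-a$ into the general condition of [7, Theorem 5.2] gives (1.3) again for the unrelaxed iteration. Other results concern two penalty parameters [2], averaged iterates of a linearized scheme [1], or subsequential convergence for the identity splitting [11]. The threshold $2a$ was identified by Möllenhoff et al. [12] for a primal-dual method. We are not aware of an earlier proof that covers all of (1.2).

Most of our ingredients are known.

- Writing ADMM as a Douglas–Rachford recursion in one variable is due to Gabay [8]; see also [6, 16].
- Contraction proofs based on Lipschitz bounds for shifted proximal maps appear in [3, 9, 14].
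- Centering a nonlinearity at the midpoint of its slopes is the loop transformation of control theory [18]. A control-theoretic analysis of ADMM is given in [13].
- The closest work in technique is that of Tao [15] on multiplier step sizes for convex ADMM with one quadratic block. Tao also diagonalizes that block and applies the inequality for the nonlinear block only after summing over all eigendirections.

What we add is the weighted norm of Proposition 5.2, which turns the scalar stability condition into a one-step contraction for the non-convex splitting.

Section 2 recalls the penalty function. Section 3 treats convexity and is not needed for the convergence proof. Section 4 rewrites ADMM as a fixed-point iteration, whose convergence is proved in Section 5. The two examples are in Section 6, and Section 7 concludes.

## 2. The non-convex penalty function

Let $a>0$ and $0<T<T_2$, and put $L:=a(T_2-T)/T$. The penalty of [5, (2.1)] is determined by $\phi(0)=0$ and

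$$
\phi'(s)=\begin{cases}Ls, & 0\le s\le T,\\ a(T_2-s), & T\le s\le T_2,\\ 0, & s\ge T_2.\end{cases} \tag{2.1}
$$

Thus $\phi\ge0$, and $\phi'$ is continuous and piecewise linear with slopes in $[-a,L]$.

For $f:[0,\infty)\to\mathbb R$ with $f(0)=0$, the *radial map* of $f$ is the map of $\mathbb R^{2n}$ that replaces each nonzero block $t_i$ by $f(\|t_i\|)\,t_i/\|t_i\|$ and leaves zero blocks unchanged. Since $\phi'(0)=0$, the regularizer $R$ is continuously differentiable, and $\nabla R$ is the radial map of $\phi'$.

**LEMMA 2.1.** *If $f(0)=0$ and $f$ is $h$-Lipschitz, then its radial map is $h$-Lipschitz.*

*Proof.* It suffices to treat one block. Consider the points $sv$ and $s'v'$, where $s,s'\ge0$ and $v,v'$ are unit vectors. With $\omega:=\langle v,v'\rangle\in[-1,1]$, the claim reads

$$
f(s)^2+f(s')^2-2\omega f(s)f(s')\le h^2\big(s^2+s'^2-2\omega ss'\big).
$$

Both sides are affine in $\omega$. For $\omega=\pm1$ the inequality says $|f(s)\mp f(s')|\le h|s\mp s'|$, which follows from the hypotheses. $\square$

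## 3. Convexity analysis

From now on, $D\in\mathbb R^{2n\times n}$ is arbitrary unless stated otherwise. For forward differences with periodic or reflective boundary conditions, each entry of $Du$ is zero or a difference of two pixel values, and each pixel enters at most four such differences. Hence $(x-y)^2\le2x^2+2y^2$ gives $\|D\|^2\le8$, the bound on which the convergence analysis of [5] rests.

The following standard observation (compare [12] and [2, Lemma 4.2]) contains Theorem 3.5 of [5] and the strong convexity estimate of its Proposition 3.7.

**PROPOSITION 3.1.** *The function $R+\frac a2\|\cdot\|^2$ is convex. With $\mu:=\lambda-a\|D\|^2$, the functional $\mathcal J$ is convex if $\mu\ge0$ and $\mu$-strongly convex if $\mu>0$.*

*Proof.* By (2.1), the function $\phi(s)+\frac a2s^2$ is convex and nondecreasing, which gives the first claim. Up to an affine function, $\mathcal J(u)-\frac\mu2\|u\|^2$ equals

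$$
\Big[R(Du)+\frac a2\|Du\|^2\Big]+\frac a2\Big[\|D\|^2\|u\|^2-\|Du\|^2\Big],
$$

and both brackets are convex. $\square$

## 4. Applying ADMM to the CNC model

The splitting $t=Du$ leads to the augmented Lagrangian

$$
\mathcal L(u,t;\rho)=\frac\lambda2\|u-b\|^2+R(t)-\langle\rho,t-Du\rangle+\frac\beta2\|t-Du\|^2 .
$$

Starting from any $t^{(0)},\rho^{(1)}\in\mathbb R^{2n}$, Algorithm 1 of [5] computes, for $k=1,2,\dots$,

$$
\begin{aligned}
u^{(k)}&=\arg\min_u\ \mathcal L(u,t^{(k-1)};\rho^{(k)}),\\
t^{(k)}&=\arg\min_t\ \mathcal L(u^{(k)},t;\rho^{(k)}),\\
\rho^{(k+1)}&=\rho^{(k)}-\beta\,(t^{(k)}-Du^{(k)}).
\end{aligned} \tag{4.1}
$$

In this section we assume only $\lambda>0$ and $\beta>a$.

### 4.1. The sub-problem for $u$

This is a strictly convex quadratic problem, with solution

$$
u^{(k)}=U\big(t^{(k-1)}-\rho^{(k)}/\beta\big),\qquad U(v):=(\lambda I+\beta D^TD)^{-1}(\lambda b+\beta D^Tv). \tag{4.2}
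$$

The affine map $v\mapsto DU(v)$ has linear part

$$
K:=\beta D(\lambda I+\beta D^TD)^{-1}D^T=(\lambda I+\beta DD^T)^{-1}\beta DD^T. \tag{4.3}
$$

### 4.2. The sub-problem for $t$

Put $r^{(k)}:=Du^{(k)}+\rho^{(k)}/\beta$. Completing the square shows that $t^{(k)}$ minimizes $R(t)+\frac\beta2\|t-r^{(k)}\|^2$. Define $c,h>0$ by

$$
c+h=\frac{\beta}{\beta-a},\qquad c-h=\frac{\beta}{\beta+L}. \tag{4.4}
$$

**PROPOSITION 4.1.** *Let $\beta>a$. Then $t\mapsto t+\nabla R(t)/\beta$ is a bijection of $\mathbb R^{2n}$. If $P$ denotes its inverse, then $P-cI$ is $h$-Lipschitz, and $P(r)$ is the unique minimizer of $R(t)+\frac\beta2\|t-r\|^2$.*

*Proof.* The map in question is the radial map of $s\mapsto s+\phi'(s)/\beta$. This function vanishes at $0$ and is continuous and piecewise linear, with slopes between $(\beta-a)/\beta>0$ and $(\beta+L)/\beta$. It is therefore a bijection of $[0,\infty)$ whose inverse $p$ has slopes in $[c-h,c+h]$. The radial map of $p$ is the required inverse $P$, and Lemma 2.1 applied to $p(s)-cs$ gives the Lipschitz bound.

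Finally, the cost function is differentiable and coercive. So it has a minimizer, and every minimizer solves $t+\nabla R(t)/\beta=r$. $\square$

### 4.3. The algorithm as a fixed-point iteration

By (4.1), (4.2) and Proposition 4.1, we have for all $k\ge1$

$$
t^{(k)}=P(r^{(k)}),\qquad \rho^{(k+1)}=\beta\,(r^{(k)}-t^{(k)}),\qquad u^{(k+1)}=U(2t^{(k)}-r^{(k)}). \tag{4.5}
$$

Substituting into the definition of $r^{(k+1)}$ gives

$$
r^{(k+1)}=\Phi(r^{(k)}),\qquad \Phi(r):=r-P(r)+DU\big(2P(r)-r\big). \tag{4.6}
$$

## 5. Convergence analysis

We prove convergence under the conditions

$$
\lambda>a\|D\|^2,\qquad \beta>2a. \tag{5.1}
$$

The proof has three parts:

1. a bound on a scalar convergence factor;
2. the construction of a norm in which $\Phi$ is a contraction;
3. the identification of the fixed point.

### 5.1. The scalar factor

For $e\ge0$ and $g\ge-a$, let

$$
\gamma(e,g):=\frac{\lambda g+\beta^2e}{(\lambda+\beta e)(\beta+g)} .
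$$

This would be the slope of $\Phi$ if $D$ were the number $\sqrt e$ and $R(t)$ were $gt^2/2$.

**LEMMA 5.1.** *Under (5.1),*

$$
q_*:=\max\big\{|\gamma(e,g)|:\ 0\le e\le\|D\|^2,\ g\in\{-a,L\}\big\}<1 .
$$

*Proof.* On this compact set, the two conditions in (5.1) give, respectively,

$$
1-\gamma=\frac{\beta(\lambda+eg)}{(\lambda+\beta e)(\beta+g)}>0,\qquad
1+\gamma=\frac{\lambda(\beta+2g)+\beta e(2\beta+g)}{(\lambda+\beta e)(\beta+g)}>0.\qquad\square
$$

### 5.2. Contraction in a weighted norm

**PROPOSITION 5.2.** *Assume (5.1) and let $q\in(q_*,1)$. There is a norm $\|\cdot\|_\theta$ on $\mathbb R^{2n}$ such that*

$$
\|\Phi(r)-\Phi(r')\|_\theta\le q\,\|r-r'\|_\theta\qquad\text{for all } r,r'\in\mathbb R^{2n}.
$$

*Proof.* Put $x:=r-r'$ and $z:=\Phi(r)-\Phi(r')$. By Proposition 4.1, we can write $P(r)-P(r')=cx+hy$ with $\|y\|\le\|x\|$. Hence, by (4.6),

$$
z=(I-K)x+(2K-I)(cx+hy).
$$

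Fix an orthonormal eigenbasis of $DD^T$, with eigenvalues $e_j\in[0,\|D\|^2]$, and let the subscript $j$ denote coordinates in this basis. By (4.3),

$$
z_j=A_jx_j+B_jy_j,\qquad A_j:=\frac{\lambda+(\beta e_j-\lambda)c}{\lambda+\beta e_j},\quad B_j:=\frac{(\beta e_j-\lambda)h}{\lambda+\beta e_j}.
$$

By (4.4), $A_j+B_j=\gamma(e_j,-a)$ and $A_j-B_j=\gamma(e_j,L)$. Therefore

$$
|A_j|+|B_j|=\max\{|A_j+B_j|,|A_j-B_j|\}\le q_*<q .
$$

Set $\theta_j:=|A_j|/q\in[0,1)$, which does not depend on $r,r'$. Then $|z_j|\le q\big(\theta_j|x_j|+(1-\theta_j)|y_j|\big)$, and convexity of the square gives

$$
z_j^2\le q^2\big(\theta_jx_j^2+(1-\theta_j)y_j^2\big).
$$

Define $\|v\|_\theta^2:=\sum_j v_j^2/(1-\theta_j)$. Dividing by $1-\theta_j$, summing over $j$ and using $\|y\|\le\|x\|$, we obtain

$$
\|z\|_\theta^2\le q^2\Big(\sum_j\frac{\theta_j}{1-\theta_j}\,x_j^2+\|x\|^2\Big)=q^2\|x\|_\theta^2.\qquad\square
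$$

### 5.3. Convergence to the solution of (1.1)

**THEOREM 5.3.** *Let $\phi$ be the penalty (2.1), and let $\lambda>a\|D\|^2$ and $\beta>2a$. Then $\mathcal J$ has a unique minimizer $u^*$. Put $\rho^*:=\nabla R(Du^*)$. For any initial guess the iterates (4.1) are well defined, and for each $q\in(q_*,1)$ there is a constant $C$ such that*

$$
\|u^{(k)}-u^*\|+\|t^{(k)}-Du^*\|+\|\rho^{(k)}-\rho^*\|\le Cq^k\qquad\text{for all }k\ge1. \tag{5.2}
$$

*Proof.* The iterates are well defined by Section 4. Since $\mathcal J$ is differentiable and coercive, it has a minimizer. Let $u^*$ be any minimizer, so that

$$
\lambda(u^*-b)+D^T\rho^*=0. \tag{5.3}
$$

Put $t^*:=Du^*$ and $r^*:=t^*+\rho^*/\beta$. Then

$$
t^*=P(r^*),\qquad \rho^*=\beta\,(r^*-t^*),\qquad u^*=U(2t^*-r^*). \tag{5.4}
$$

The first two identities hold by definition. The third holds because, by (5.3),

$$
\lambda b+\beta D^T(2t^*-r^*)=\lambda b-D^T\rho^*+\beta D^TDu^*=(\lambda I+\beta D^TD)u^*.
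$$

Thus $\Phi(r^*)=r^*$, and Proposition 5.2 gives

$$
\|r^{(k)}-r^*\|_\theta\le q^{k-1}\|r^{(1)}-r^*\|_\theta .
$$

Since $\|\cdot\|\le\|\cdot\|_\theta$ and the maps $P$ and $U$ are Lipschitz, comparing (4.5) with (5.4) yields (5.2). Finally, the sequence $u^{(k)}$ does not depend on which minimizer was chosen, so the minimizer is unique. $\square$

When $\|D\|^2\le8$, condition (1.2) implies (5.1). Theorem 5.3 therefore gives the conclusions $u^{(k)}\to u^*$ and $t^{(k)}\to Du^*$ of [5, Theorems 5.8 and 5.9] on their whole stated range.

In [5] the limit is also described as a saddle point of $\mathcal L$, that is, a triple $(u^\circ,t^\circ;\rho^\circ)$ such that

$$
\mathcal L(u^\circ,t^\circ;\rho)\le\mathcal L(u^\circ,t^\circ;\rho^\circ)\le\mathcal L(u,t;\rho^\circ)\qquad\text{for all }u,t,\rho. \tag{5.5}
$$

This description was not needed above, but it is easily recovered. The next statement contains [5, Theorem 5.7].

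**PROPOSITION 5.4.** *Let $\|D\|^2\le8$, $\lambda>8a$ and $\beta\ge a\lambda/(\lambda-8a)$. Let $u^*$ be the minimizer of $\mathcal J$ and $\rho^*=\nabla R(Du^*)$. Then $(u^*,Du^*;\rho^*)$ is a saddle point of $\mathcal L$, and every saddle point has $u^\circ=u^*$ and $t^\circ=Du^*$.*

See the Appendix for the proof.

## 6. Examples

We show that neither inequality in the hypotheses of Theorem 5.3 can be made non-strict. In both examples, $D$ is the forward difference gradient on a periodic grid with even side lengths. The checkerboard image $v$ with values $\pm1$ satisfies $\|(Dv)_i\|=\sqrt8$ and $D^TDv=8v$, so $\|D\|^2=8$.

**Example 1.** Let $\lambda=8a$ and $b=T_2v/\sqrt8$. For every $s\in[T,T_2]$,

$$
\nabla\mathcal J\big(sv/\sqrt8\big)=\big[\lambda(s-T_2)+8a(T_2-s)\big]\,v/\sqrt8=0 .
$$

Since $\mathcal J$ is convex by Proposition 3.1, it has a whole segment of minimizers.

**Example 2.** This adapts Example 1 of [12] to the model (1.1). Let $\lambda>8a$ and $\beta=2a$. Fix $s\in(T,T_2)$, and let $u^*$ have columns alternately equal to $0$ and $s$, so that $(Du^*)_i=(\pm s,0)$. Choose $b$ so that (5.3) holds. Then $u^*$ is the minimizer, and the identities (5.4) remain valid.

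Let $w_i=(1,0)$ for all $i$, so that $D^Tw=0$. The function $p$ from the proof of Proposition 4.1 has slope $\beta/(\beta-a)=2$ near $\|r_i^*\|$. Hence, for small $|\varepsilon|>0$,

$$
P(r^*+\varepsilon w)=Du^*+2\varepsilon w,\qquad \Phi(r^*+\varepsilon w)=r^*-\varepsilon w .
$$

The initial guess $t^{(0)}=Du^*$, $\rho^{(1)}=\rho^*+\beta\varepsilon w$ gives $r^{(1)}=r^*+\varepsilon w$. Then $u^{(k)}=u^*$ for all $k$, but $t^{(k)}=Du^*+2(-1)^{k-1}\varepsilon w$ does not converge.

## 7. Conclusions

For $\lambda>a\|D\|^2$ and $\beta>2a$, ADMM applied to the model (1.1) is the iteration of a contraction. The first condition keeps the scalar factor $\gamma$ below $1$, and the second keeps it above $-1$. A weighted norm transfers these two scalar inequalities to the full nonlinear iteration. The argument relies on the fidelity term being quadratic and on the slopes of $\phi'$ lying in a bounded interval.

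## APPENDIX

**Proof of Proposition 5.4.** The minimizer $u^*$ is unique by Proposition 3.1, and it satisfies (5.3).

Suppose that (5.5) holds. Its first inequality forces $t^\circ=Du^\circ$. Its second inequality, with $t=Du$, then reads $\mathcal J(u^\circ)\le\mathcal J(u)$ for all $u$. Hence $u^\circ=u^*$.

Conversely, $\mathcal L(u^*,Du^*;\rho)=\mathcal J(u^*)$ for every $\rho$, so it remains to show that $\mathcal L(u,t;\rho^*)\ge\mathcal J(u^*)$. Write $v:=u-u^*$ and $w:=t-Du^*$. Proposition 3.1 gives

$$
R(t)\ge R(Du^*)+\langle\rho^*,w\rangle-\frac a2\|w\|^2.
$$

On inserting this into $\mathcal L$, the linear terms cancel by (5.3), which leaves

$$
2\big[\mathcal L(u,t;\rho^*)-\mathcal J(u^*)\big]\ge\lambda\|v\|^2+\beta\|w-Dv\|^2-a\|w\|^2 .
$$

The right-hand side is nonnegative. Indeed, the Cauchy–Schwarz inequality gives

$$
\|w\|^2\le\big(\sqrt8\,\|v\|+\|w-Dv\|\big)^2\le\Big(\frac8\lambda+\frac1\beta\Big)\big(\lambda\|v\|^2+\beta\|w-Dv\|^2\big),
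$$

and the hypothesis on $\beta$ is equivalent to $a(8/\lambda+1/\beta)\le1$. $\square$
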